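\documentclass[11pt]{article}

\title{A note about the Fenchel--Moreau theorem for set-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section} \numberwithin{theorem}{section}

\newcommand{\of}[1]{\left( #1 \right)}
\newcommand{\cb}[1]{\left\{ #1 \right\}}
\newcommand{\bs}{\backslash}
\newcommand{\pend}{\hfill $\square$}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OLR}{\overline{\mathbb{R}}}
\newcommand{\epi}{{\rm epi \,}}
\newcommand{\gr}{{\rm graph \,}}
\newcommand{\cl}{{\rm cl \,}}
\newcommand{\co}{{\rm co \,}}
\newcommand{\idif}{\mathbin{-^{\negmedspace\centerdot}}}
\newcommand{\triup}{{\vartriangle}}
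\newcommand{\Q}{\mathcal{Q}^\triup}
\newcommand{\CS}{\mathcal{S}}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of Hamel and Schrage that every closed convex
set-valued function, proper or not, coincides with its biconjugate. It consists of the
definition of the set difference and a single separation of a point from the graph.
Scalarizations, the arithmetic of the extended reals and the scalar Fenchel--Moreau
theorem are not used, vertical hyperplanes are not removed, and no distinction is made
between proper and improper functions. The scalar biconjugation theorem and the scalar
representation theorem, on which the original proof rests, are obtained as corollaries.
\end{abstract}

\section{Motivation and bibliographical comments}

Improper functions are hard to avoid in set-valued convex analysis, since even a proper
set-valued function can have improper scalarizations. For this reason, Hamel and Schrage
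\cite{HamelSchrage} built a conjugation theory upon a residuated difference of sets and
admitted improper dual variables. Their paper culminates in the following result
\cite[theorem 5.33]{HamelSchrage}: A closed convex function $g \colon X \to \Q$ satisfies
$g^{**} = g$. (The notation is explained in section 2. Statements from
\cite{HamelEtAl}, \cite{HamelSchrage}, \cite{Schrage} are numbered as in the arXiv
versions.)

We know of two routes to theorems of this type. The first one passes through extended
real-valued functions. In \cite{HamelSchrage}, the function $g$ is represented by the
closures of its scalarizations (proposition 5.24), and a scalar biconjugation theorem is
applied to each of them (theorem 5.14). The latter combines the classical Fenchel--Moreau
theorem with a separate argument for improper functions (theorem 5.6). The outcome is
translated back by means of formulas for support functions of set differences
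(proposition 5.20, theorem 5.31). Scalarization and the classical theorem are also the
basis of the proofs in \cite[theorem 4.5]{Schrage} and, for the proper case, in
\cite[theorem 5.8]{HamelEtAl}.

The second route is the closest relative of the present note. Hamel \cite{Hamel09}
treated proper functions by separation in $X \times Z$, and the idea of working directly
with the graph is taken from there. The procedure is outlined in \cite[remark
5.9]{HamelEtAl}: Write the graph as an intersection of half spaces, show that the vertical
ones are dispensable, and convert the result into a statement about conjugates. Improper
functions are not covered in this way. Their conaffine minorants are found in
\cite[theorem 5.30]{HamelSchrage} from a structure result, according to which such a
function equals $Z$ on a closed convex domain, and another separation, this time in $X$.

In this note, we show that the first step of the second route already gives the whole
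theorem. Vertical half spaces can be kept, because they are graphs of admissible dual
variables. Hence properness never enters, and the structure result is not needed. The
conversion can be dropped as well: A set difference is an intersection of translates, so
the graph of $g^{**}$ is, by its very definition, an intersection of translated half
spaces which include the graph of $g$. No conjugate has to be computed. This observation
is a set-valued instance of a known principle of abstract convexity, namely that a
biconjugate is the supremum of the shifted elementary minorants, see \cite{Moreau70},
\cite{Singer97} and, for residuated image spaces, \cite{GetanMartinezLegazSinger03}. Thus,
the ingredients are known, and what we contribute is the proof that these two suffice.

Section 2 only recalls definitions, and the complete proof takes two paragraphs in
section 3. The applications in section 4 are not part of it. They show that the main
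tools of the earlier proofs follow from it in a few lines each. The only result used
without proof is the Hahn--Banach theorem, from which the separation of a point from a
closed convex set is derived in the appendix.

\section{Set-valued functions and their conjugates}

All definitions in this section are those of \cite{HamelSchrage}.

\subsection{Image space and inf-difference}

Let $X$, $Z$ be real locally convex spaces, $X^*$, $Z^*$ their topological duals, and
$C \subseteq Z$ a convex cone with $0 \in C$. We put
\[
C^- = \cb{z^* \in Z^* \colon \forall c \in C \colon z^*(c) \leq 0}, \qquad
\Q = \cb{A \subseteq Z \colon A = \cl\co\of{A + C}}.
\]
Both $\emptyset$ and $Z$ belong to $\Q$, and every $A \in \Q$ satisfies
$A + C \subseteq A$. A function $g \colon X \to \Q$ is called closed (convex) if
$\gr g = \cb{(x,z) \in X \times Z \colon z \in g(x)}$ is closed (convex).

The inf-difference of $A, B \subseteq Z$ is
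\begin{equation}
\label{EqDiff}
A \idif B = \cb{z \in Z \colon B + z \subseteq A} = \bigcap_{w \in B} \of{A - w}.
\end{equation}
Here $A - w$ is the translate of $A$ by $-w$, and an intersection over an empty index set
is the whole space.

\subsection{Conaffine functions}

For $x^* \in X^*$ and $r \in \R$, let $x^*_r(x) = x^*(x) - r$. Let $\hat x^*_r(x)$ be
$-\infty$ if $x^*(x) \leq r$, and $+\infty$ otherwise. The set $X^\triup$ consists of the
elements $x^*$ and the symbols $\hat x^*$ with $x^* \in X^*$. A conaffine function is a
function from $X$ into $\Q$ of the form
\[
S_{(\xi, r, z^*)}(x) = \cb{z \in Z \colon \xi_r(x) \leq -z^*(z)}, \qquad
(\xi, r, z^*) \in X^\triup \times \R \times C^-.
\]
Written out for the two types of $\xi$, this definition reads
\begin{equation}
\label{EqConaffine}
S_{(x^*, r, z^*)}(x) = \cb{z \in Z \colon x^*(x) + z^*(z) \leq r}, \qquad
S_{(\hat x^*, r, z^*)} = S_{(x^*, r, 0)}.
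\end{equation}
In particular, conaffine functions are closed and convex. The set of all of them is
denoted by $\CS$.

\subsection{Legendre--Fenchel conjugates}

The conjugate $g^*(\xi, r, z^*)$ of \cite[definition 5.32]{HamelSchrage} depends on its
arguments only through $S = S_{(\xi, r, z^*)}$, so we write $g^*(S)$ for it.

\begin{definition}
\label{DefConj}
The conjugate and the biconjugate of $g \colon X \to \Q$ are given by
\[
g^*(S) = \bigcap_{x \in X} \of{S(x) \idif g(x)} \quad \text{and} \quad
g^{**}(x) = \bigcap_{S \in \CS} \of{S(x) \idif g^*(S)}
\]
for $S \in \CS$ and $x \in X$, respectively.
\end{definition}

\section{The biconjugation theorem}

The following statement contains theorem 5.33 of \cite{HamelSchrage} as well as its
extension to arbitrary functions in remark 5.34 of that paper.

\begin{theorem}
\label{ThmMain}
Let $g \colon X \to \Q$. Then
\[
\gr g^{**} = \cl\co\of{\gr g}.
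\]
In particular, $g^{**} = g$ if and only if $g$ is closed and convex.
\end{theorem}

{\sc Proof.} Inserting the two expressions in \eqref{EqDiff} into definition
\ref{DefConj} we obtain
\begin{align}
\label{EqConj}
g^*(S) & = \cb{w \in Z \colon \forall x \in X \colon g(x) \subseteq S(x) - w}, \\
\label{EqBiconj}
g^{**}(x) & = \bigcap_{S \in \CS} \; \bigcap_{w \in g^*(S)} \of{S(x) - w}.
\end{align}
By \eqref{EqBiconj}, $\gr g^{**}$ is an intersection of closed convex sets
$\gr S - (0,w)$, and by \eqref{EqConj} each of them includes $\gr g$. This proves
$\supseteq$.

Take $(x_0, z_0) \notin \cl\co\of{\gr g}$. Separation in $X \times Z$ yields
$x^* \in X^*$, $z^* \in Z^*$ and $r \in \R$ such that
\begin{equation}
\label{EqSep}
x^*(x) + z^*(z) \leq r \;\; \text{for all } (x,z) \in \gr g, \qquad
x^*(x_0) + z^*(z_0) > r.
\end{equation}
We have $z^* \in C^-$, since $z$ can be replaced by $z + tc$ in the first inequality for
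all $c \in C$ and $t > 0$. (If $\gr g = \emptyset$, just choose $x^* = 0$, $z^* = 0$,
$r = -1$.) Hence $S = S_{(x^*, r, z^*)} \in \CS$. The first inequality says
$0 \in g^*(S)$, so $g^{**}(x_0) \subseteq S(x_0)$ by \eqref{EqBiconj}. The second one
says $z_0 \notin S(x_0)$. Thus $z_0 \notin g^{**}(x_0)$, which proves $\subseteq$. \pend

\begin{remark}
\label{RemNonzero}
If $C^- \neq \cb{0}$, then the second equation in \eqref{EqConaffine} shows that every
$S \in \CS$ can be written as $S_{(\xi, r, z^*)}$ with $z^* \neq 0$. Therefore, the
theorem also holds for the second formula for $g^{**}$ in \cite{HamelSchrage}, in which
$z^*$ runs through $C^-\bs\cb{0}$ only. If $C^- = \cb{0}$, then that formula has an empty
index set and always gives $Z$, whereas theorem \ref{ThmMain} remains valid.
\end{remark}

\section{Applications}

\subsection{Extended real-valued functions}

For $a, b \in \OLR = \R \cup \cb{\pm\infty}$, let
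$a \idif b = \inf\cb{t \in \R \colon a \leq b + t}$, where $\pm\infty + t = \pm\infty$
and $\inf\emptyset = +\infty$. The conjugate and the biconjugate of
$f \colon X \to \OLR$ are given by
\[
f^*(\xi, r) = \sup_{x \in X} \of{\xi_r(x) \idif f(x)}, \qquad
f^{**}(x) = \sup_{(\xi, r) \in X^\triup \times \R} \of{\xi_r(x) \idif f^*(\xi, r)}.
\]
We write $\epi f = \cb{(x,t) \in X \times \R \colon f(x) \leq t}$. If extended reals are
identified with half lines as in \cite[example 2.15]{HamelEtAl}, then the scalar result
\cite[theorem 5.14]{HamelSchrage} becomes a special case of theorem \ref{ThmMain}.

\begin{corollary}
Let $f \colon X \to \OLR$. Then $\epi f^{**} = \cl\co\of{\epi f}$. In particular,
$f^{**} = f$ if $\epi f$ is closed and convex.
\end{corollary}

{\sc Proof.} Take $Z = \R$, $C = \R_+$ and put $U(a) = \cb{t \in \R \colon a \leq t}$ for
$a \in \OLR$. The map $U \colon \OLR \to \Q$ turns suprema into intersections. Moreover,
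\[
U(a) \idif U(b) = \cb{t \in \R \colon a \leq b + t} = U(a \idif b),
\]
because the set in the middle is $\emptyset$, $\R$ or $[a-b, +\infty)$. The elements of
$\CS$ are precisely the functions $U \circ \xi_r = S_{(\xi, r, -1)}$, as one sees from
remark \ref{RemNonzero} after dividing $x^*$, $r$ and $z^*$ by $|z^*|$. For
$g = U \circ f$ it follows that $g^*(U \circ \xi_r) = U\of{f^*(\xi, r)}$ and then
$g^{**} = U \circ f^{**}$. Hence $\gr g = \epi f$ and $\gr g^{**} = \epi f^{**}$, and
theorem \ref{ThmMain} applies. \pend

\subsection{Scalar representation}

For $g \colon X \to \Q$ and $z^* \in C^-$, let
$\vp_{g, z^*}(x) = \inf\cb{-z^*(z) \colon z \in g(x)}$, and let $\cl\vp_{g, z^*}$ be the
greatest lower semicontinuous minorant of this function. The next result is
\cite[proposition 5.24]{HamelSchrage}, the starting point of the original proof. The
possibility that the separating functional has $z^* = 0$ is not discussed there. In
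\cite[proposition 3.3]{Schrage} it is settled by treating improper functions separately
and tilting the hyperplane for proper ones. Neither step is needed here.

\begin{corollary}
Let $C^- \neq \cb{0}$, and let $g \colon X \to \Q$ be closed and convex. Then
\[
\forall x \in X \colon \quad g(x) = \bigcap_{z^* \in C^-\bs\cb{0}}
\cb{z \in Z \colon \of{\cl\vp_{g, z^*}}(x) \leq -z^*(z)}.
\]
\end{corollary}

{\sc Proof.} The inclusion $\subseteq$ follows from $\cl\vp_{g,z^*} \leq \vp_{g,z^*}$.
If $z_0 \notin g(x_0)$, then \eqref{EqSep} provides $S \in \CS$ with
$\gr g \subseteq \gr S$ and $z_0 \notin S(x_0)$. By remark \ref{RemNonzero} we can write
$S = S_{(\xi, r, z^*)}$ with $z^* \neq 0$. The inclusion of the graphs means
$\xi_r \leq \vp_{g, z^*}$. Since $\xi_r$ is lower semicontinuous, we get
$-z^*(z_0) < \xi_r(x_0) \leq \of{\cl\vp_{g, z^*}}(x_0)$. \pend

\subsection{Proper functions}

A function $g \colon X \to \Q$ is called proper if $\gr g \neq \emptyset$ and
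$g(x) \neq Z$ for all $x \in X$. For such functions, the smaller set
\[
\CS_0 = \cb{S_{(x^*, 0, z^*)} \colon x^* \in X^*, \; z^* \in C^-\bs\cb{0}}
\]
of dual variables is known to be sufficient, compare \cite[theorem 2]{Hamel09} and
\cite[theorem 5.8]{HamelEtAl}. It is only for this supplement that the classical tilting
argument is used.

\begin{corollary}
Let $g \colon X \to \Q$ be proper, closed and convex. Then
\[
\forall x \in X \colon \quad g(x) = \bigcap_{S \in \CS_0} \of{S(x) \idif g^*(S)}.
\]
\end{corollary}

{\sc Proof.} Theorem \ref{ThmMain} gives $\subseteq$. Let $z_0 \notin g(x_0)$, and let
$(x^*, r, z^*) \in X^* \times \R \times C^-$ satisfy \eqref{EqSep}.

We may assume $z^* \neq 0$. Indeed, choose $x_1$ with $g(x_1) \neq \emptyset$, a point
$z_1 \notin g(x_1)$ and a triple $(x_1^*, r_1, z_1^*)$ with $z_1^* \in C^-$ which
satisfies \eqref{EqSep} for $(x_1, z_1)$ in place of $(x_0, z_0)$. Taking $x = x_1$ there
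shows $z_1^* \neq 0$. If $z^* = 0$, then $(x_1^* + tx^*, r_1 + tr, z_1^*)$ satisfies
\eqref{EqSep} for $(x_0, z_0)$ as soon as $t > 0$ is large enough.

Now pick $w \in Z$ with $z^*(w) = -r$ and put $S = S_{(x^*, 0, z^*)} \in \CS_0$. Then
$S(x) - w = S_{(x^*, r, z^*)}(x)$ for all $x \in X$. So \eqref{EqSep} says
$w \in g^*(S)$ and $z_0 \notin S(x_0) - w$, and \eqref{EqDiff} gives
$z_0 \notin S(x_0) \idif g^*(S)$. \pend

\section{Appendix}

We use the Hahn--Banach theorem in the following form: Every real-valued sublinear
function on a real linear space has a linear minorant. The standard consequence below was
applied with $E = X \times Z$, $x^* = \ell(\cdot, 0)$ and $z^* = \ell(0, \cdot)$. Its
proof is included for completeness only. The auxiliary sublinear function is the device
of Pt\'ak \cite{Ptak56}.

\begin{proposition}
Let $E$ be a real locally convex space, $G \subseteq E$ nonempty, closed and convex, and
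$p \in E \bs G$. Then there are a continuous linear function $\ell \colon E \to \R$ and
$r \in \R$ such that $\ell(u) \leq r < \ell(p)$ for all $u \in G$.
\end{proposition}

{\sc Proof.} Since $G$ is closed, there is a continuous seminorm $q$ with
$q(p - u) \geq 1$ for all $u \in G$. Define
\[
\sigma(v) = \inf\cb{q\of{v + t(p - u)} - t \colon t \geq 0, \; u \in G}.
\]
The triangle inequality gives $-q \leq \sigma$, and $t = 0$ gives $\sigma \leq q$.
Rescaling $t$ shows that $\sigma$ is positively homogeneous. It is subadditive because,
by convexity of $G$, every sum $t_1(p - u_1) + t_2(p - u_2)$ with $t_i \geq 0$,
$u_i \in G$ has the form $(t_1 + t_2)(p - u)$ with $u \in G$. Let $\ell \leq \sigma$ be
linear. Then $\ell \leq q$, so $\ell$ is continuous. For $u \in G$, the choice $t = 1$
yields $\ell(u - p) \leq \sigma(u - p) \leq -1$. Take $r = \ell(p) - 1$. \pend

\end{document}
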